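\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\def\defeq{\triangleq}
\def\wt{\widetilde}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\Re{\mathfrak{Re}}
\def\Im{\mathfrak{Im}}
\def\nn{\nonumber}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asynchronous Adaptation over Networks --- A Short Proof of Mean-Square and Higher-Order Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Sayed showed that a diffusion network with random step-sizes and random combination weights is mean-square stable under a condition on the first two moments of the step-sizes. In this work we give a short and self-contained proof of their theorem. The proof expands one square, applies Jensen's inequality once, and ends with a one-line induction. It needs no extended complex variables, averaged Hessian matrices, or spectral bounds on random transition matrices. It also removes from the steady-state bound a factor equal to the ratio of the largest to the smallest mean step-size. When the square is replaced by a classical $L^p$ inequality, the same three steps bound the error moments of every order $p\ge2$. The case $p=4$ yields the fourth-order theorem of Zhao and Sayed, also with a smaller constant.
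\end{abstract}

\section{Introduction}
Diffusion strategies let a collection of agents minimize a common objective from streaming data. Each agent takes a stochastic-gradient step and then averages the result with those of its neighbors \cite{Chen12}. In practice, agents sleep, data arrive irregularly, and links fail. Zhao and Sayed \cite{Zhao15} modeled such events by making the step-sizes and the combination weights random. Their main result \cite[Thm.~1]{Zhao15} states that a condition on the step-sizes alone ensures mean-square stability, and it bounds the steady-state mean-square-deviation (MSD) of every agent. A second result \cite[Thm.~2]{Zhao15}, with a separate and much longer proof, treats fourth-order moments.

The existing analyses are built on a matrix form of the error dynamics. In \cite{Chen12,Zhao15}, the gradient is written as an averaged Hessian times the error, and the eigenvalues of the resulting random transition matrix are then bounded. The overview \cite{Sayed18} largely refers to the original papers for proofs, and the extension to local updates in \cite{Rizk24} starts from the same representation. Larsson and Michelusi \cite{Larsson25} gave a streamlined treatment of diffusion through contraction mappings. It also rests on averaged Hessians, and it requires combination matrices that are symmetric at least in expectation, which is not assumed in \cite{Zhao15}. We are not aware of a published proof of the theorem that is simpler than the original one.

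In this article we address three questions:
\begin{enumerate}
\item Can the mean-square theorem be proved, with all its constants, without the matrix representation?
\item Must the MSD bound deteriorate when some agents update much less often than others?
\item Does fourth-order stability require an argument of its own?
\end{enumerate}
The answers are yes, no, and no. The tools we use are known. Expanding the squared distance to the minimizer is the classical way to analyze a single stochastic-gradient recursion \cite{Polyak87,Nemirovski09}. Handling the combination step by convexity and a maximum over the agents is the one part of the argument of \cite{Chen12,Zhao15} that we keep. Comparing a scalar recursion with its fixed point is also standard \cite{Bottou18,Larsson25}. For higher moments we use the smoothness of the squared $L^p$ norm \cite{Pinelis94,Rio09}, which Li, Lou, Schmidt-Hieber, and Wu \cite{Li25} have applied to a single agent with a deterministic step-size. Our contribution is to show that these tools reduce both theorems of \cite{Zhao15} to one short argument, with better constants. The results are discussed in the body of the paper and proved in the appendices. No lemma from the cited works is assumed.

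\emph{Notation}: Random quantities are in boldface. The symbol $(\cdot)^*$ is conjugate transposition, $\|\cdot\|$ is the Euclidean norm, and $\ip{x}{y}\defeq\Re(x^*y)$.

\section{Preliminaries}
A network of $N$ agents seeks the minimizer of $\sum_{k=1}^N J_k(w)$, where $J_k:\mathbb{C}^M\to\mathbb{R}$ is the cost of agent $k$.

\subsection{Complex Gradients and Hessians}
We regard $\mathbb{C}^M$, with the inner product $\ip{\cdot}{\cdot}$, as the Euclidean space $\mathbb{R}^{2M}$ with coordinates $(\Re(w),\Im(w))$. Let $\nabla^2J_k$ be the ordinary Hessian in these coordinates. The conjugate gradient (a column vector) and the complex Hessian used in \cite{Zhao15} are, respectively \cite{Bos94},
\begin{equation}
g_k\defeq\frac12\left(\frac{\partial J_k}{\partial\Re(w)}+j\frac{\partial J_k}{\partial\Im(w)}\right)
\qquad\text{and}\qquad
U\left[\tfrac12\nabla^2J_k\right]U^*,\quad
U\defeq\frac1{\sqrt2}\begin{bmatrix}I_M&jI_M\\ I_M&-jI_M\end{bmatrix}.
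\end{equation}
Thus $g_k$ is the ordinary gradient of $J_k/2$. Since $U$ is unitary, the complex Hessian has the same eigenvalues as the ordinary Hessian of $J_k/2$. The complex structure plays no further role.

\subsection{Cost Functions}
\begin{assumption}[Cost functions]
\label{asm:cost}
The costs are twice differentiable on $\mathbb{R}^{2M}$ and have a common minimizer $w^o$. At every point, the eigenvalues of the complex Hessian of $J_k$ lie in $[\lambda_{k,\min},\lambda_{k,\max}]$, where $\lambda_{k,\min}>0$. \hfill\IEEEQED
\end{assumption}

This assumption enters the analysis only through two familiar inequalities.

\begin{lemma}[Gradient bounds]
\label{lem:gradient}
For every $w$, with $\wt w\defeq w^o-w$,
\begin{equation}
\label{eqn:gradient}
\ip{\wt w}{g_k(w)}\le-\lambda_{k,\min}\|\wt w\|^2,\qquad
\|g_k(w)\|\le\lambda_{k,\max}\|\wt w\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
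Fix a vector $u$. The scalar function $t\mapsto\ip{u}{g_k(w^o-t\wt w)}$ vanishes at $t=0$. By the mean-value theorem, $\ip{u}{g_k(w)}=-\ip{u}{H\wt w}$, where $H$ is the ordinary Hessian of $J_k/2$ at some point that may depend on $u$. Take $u=\wt w$ for the first inequality and $u=g_k(w)$ for the second.
\end{IEEEproof}

\section{Asynchronous Diffusion Networks}
Starting from initial iterates $\{\bm w_{k,-1}\}$ with finite second moments, the agents compute for $i\ge0$:
\begin{subequations}
\begin{alignat}{2}
\label{eqn:adapt}
\bm\psi_{k,i}&=\bm w_{k,i-1}-\bm\mu_k(i)\,[\,g_k(\bm w_{k,i-1})+\bm v_{k,i}\,]&\qquad&\text{(adaptation)}\\
\label{eqn:combine}
\bm w_{k,i}&=\sum_{\ell=1}^N\bm a_{\ell k}(i)\,\bm\psi_{\ell,i}&&\text{(combination)}
\end{alignat}
\end{subequations}
Here $\bm v_{k,i}$ is the gradient noise, and $\bm a_{\ell k}(i)=0$ when agent $k$ does not hear from agent $\ell$ at time $i$. We write $\wt{\bm w}_{k,i}\defeq w^o-\bm w_{k,i}$ and $\wt{\bm\psi}_{k,i}\defeq w^o-\bm\psi_{k,i}$ for the errors, and $\F_{i-1}$ for the history up to time $i-1$.

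\begin{assumption}[Gradient noise]
\label{asm:noise}
There are constants $\alpha\ge0$ and $\sigma_v^2\ge0$ such that
\begin{equation}
\label{eqn:noise}
\E[\bm v_{k,i}\,|\,\F_{i-1}]=0,\qquad
\E[\|\bm v_{k,i}\|^2\,|\,\F_{i-1}]\le\alpha\|\wt{\bm w}_{k,i-1}\|^2+\sigma_v^2
\end{equation}
for all $k$ and $i$. \hfill\IEEEQED
\end{assumption}

\begin{assumption}[Asynchronous model]
\label{asm:model}
For all $k$ and $i$:
\begin{enumerate}
\item The step-size $\bm\mu_k(i)$ is nonnegative. Its moments $\bar\mu_k^{(m)}\defeq\E[\bm\mu_k(i)^m]$, $m=1,2$, are finite and do not depend on $i$, and $\bar\mu_k\defeq\bar\mu_k^{(1)}>0$.
\item The weights satisfy $\bm a_{\ell k}(i)\ge0$ and $\sum_\ell\bm a_{\ell k}(i)=1$.
\item The matrix $\bm A_i$ of all weights at time $i$, the step-size $\bm\mu_k(i)$, and the pair $(\F_{i-1},\bm v_{k,i})$ are mutually independent. \hfill\IEEEQED
\end{enumerate}
\end{assumption}

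Assumptions \ref{asm:cost}--\ref{asm:model} hold in the setting of \cite{Zhao15}. As in that work, the step-sizes of different agents may be correlated, and so may the entries of $\bm A_i$. The remaining hypotheses of \cite{Zhao15}, such as connectivity, Lipschitz Hessians, bounded step-sizes, and constant moments of $\bm A_i$, will not be needed.

\section{Main Results}
\label{sec:main}
Before giving the formal statements, we describe the argument and where it saves work. Let
\begin{equation}
\label{eqn:epsilon}
\epsilon^2(i)\defeq\max_k\E\|\wt{\bm w}_{k,i}\|^2,\qquad s_k\defeq\bar\mu_k^{(2)},
\end{equation}
and define
\begin{gather}
\label{eqn:betak}
\beta_k\defeq1-2\bar\mu_k\lambda_{k,\min}+s_k(\lambda_{k,\max}^2+\alpha),\\
\label{eqn:constants}
\beta\defeq\max_k\beta_k,\qquad
\theta\defeq\max_ks_k,\qquad
r\defeq\max_k\frac{s_k\,\sigma_v^2}{\bar\mu_k\lambda_{k,\min}}.
\end{gather}
In \cite{Zhao15}, $s_k$ is written as $\bar\mu_k^2+c_{\mu,k,k}$, with $c_{\mu,k,k}$ the variance of the step-size. The quantities $\epsilon^2(i)$, $\beta$, and $\theta$ are exactly those of that work. We will show that
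\begin{equation}
\label{eqn:key}
\epsilon^2(i)\le\max_k\left\{\beta_k\,\epsilon^2(i-1)+s_k\sigma_v^2\right\},
\end{equation}
and that, under the step-size condition, each of the $N$ affine maps on the right is a contraction that sends $[0,r]$ into itself. This differs from \cite{Zhao15} in three ways.

First, no transition matrix is formed. In \cite[Apps.~C and D]{Zhao15}, the errors are stacked with their conjugates, a random $2M\times2M$ matrix $\bm H$ is defined by integrating the Hessian, and the spectrum of $(I-\bm\mu\bm H)^2$ is bounded by a maximum of two quadratics in $\bm\mu$. In order to take expectations, that maximum is then relaxed to $1-2\bm\mu\lambda_{k,\min}+\bm\mu^2\lambda_{k,\max}^2$. The spectral bound is the finer one (see \cite{Larsson25}), but the theorem uses only the relaxed bound, and this is what \eqref{eqn:gradient} gives as soon as the square is expanded.

Second, the maximum over the agents is taken last. In \cite{Zhao15}, $\beta_k$ and $s_k$ are maximized separately, a geometric series is summed, and the numerator and denominator of $\theta\sigma_v^2/(1-\beta)$ are estimated in turn. This pairs the noise of one agent with the contraction of another, and it brings in a constant
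\begin{equation}
\label{eqn:kappa}
\kappa\ge\frac{\max_k\bar\mu_k}{\min_k\bar\mu_k}\ge1.
\end{equation}
Working with \eqref{eqn:key} removes both these estimates and the constant.

Third, higher moments obey the same recursion \eqref{eqn:key}, with a different value of $s_k$. The fourth-order proof in \cite[App.~E]{Zhao15} expands a quartic, couples the fourth moment to the second, and reconciles three auxiliary step-size conditions. None of these steps is needed here.

\section{Mean-Square Stability}
Subtracting \eqref{eqn:adapt}--\eqref{eqn:combine} from $w^o$, and using that the weights add up to one, we get
\begin{equation}
\label{eqn:error}
\wt{\bm\psi}_{k,i}=\wt{\bm w}_{k,i-1}+\bm\mu_k(i)\,[\,g_k(\bm w_{k,i-1})+\bm v_{k,i}\,],\qquad
\wt{\bm w}_{k,i}=\sum_{\ell=1}^N\bm a_{\ell k}(i)\,\wt{\bm\psi}_{\ell,i}.
\end{equation}
We use these relations as they stand.

\subsection{Condition for Mean-Square Stability}
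\begin{theorem}[Mean-square stability]
\label{thm:ms}
Under Assumptions \ref{asm:cost}--\ref{asm:model}, for all $i\ge0$,
\begin{equation}
\label{eqn:recursion}
\epsilon^2(i)\le\beta\,\epsilon^2(i-1)+\theta\sigma_v^2.
\end{equation}
If, for every $k$,
\begin{equation}
\label{eqn:condition}
\boxed{\ \frac{s_k}{\bar\mu_k}<\frac{\lambda_{k,\min}}{\alpha+\lambda_{k,\max}^2}\ }
\end{equation}
then $0\le\beta<1$, so that \eqref{eqn:recursion} is stable, and for all $i\ge0$,
\begin{equation}
\label{eqn:bound}
\boxed{\ \epsilon^2(i)\le r+\beta^{i+1}\epsilon^2(-1)\ }
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ms}.
\end{IEEEproof}

The recursion \eqref{eqn:recursion} and the condition \eqref{eqn:condition} are those of \cite[Thm.~1]{Zhao15}. The remaining assertion of that theorem is the steady-state bound $b\,\nu_o$, where
\begin{equation}
\nu_o\defeq\max_k\frac{\bar\mu_k^{(2)}}{\bar\mu_k},\qquad
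b\defeq\frac{\kappa\,\sigma_v^2}{\min_k\lambda_{k,\min}}.
\end{equation}
It follows from \eqref{eqn:bound} and the definition of $r$, since for every agent
\begin{equation}
\limsup_{i\to\infty}\E\|\wt{\bm w}_{k,i}\|^2\le r\le\frac{b\,\nu_o}{\kappa}\le b\,\nu_o.
\end{equation}

The level $r$ cannot be lowered by any constant factor. To see this, take one agent with cost $\lambda\|w-w^o\|^2$, and noise that meets \eqref{eqn:noise} with equality and $\sigma_v^2>0$. Then \eqref{eqn:square} below is an equality, and the MSD converges to $s_1\sigma_v^2/[2\bar\mu_1\lambda-s_1(\lambda^2+\alpha)]$. The ratio of this limit to $r$ tends to one as $s_1/\bar\mu_1$ approaches the right side of \eqref{eqn:condition}.

\subsection{The Bernoulli and Beta Models}
We illustrate the result on the two step-size models of \cite{Zhao15}.

\subsubsection{The Bernoulli Model}
Let $\bm\mu_k(i)$ equal $\mu_k$ with probability $q_k>0$, and zero otherwise. Then $s_k/\bar\mu_k=\mu_k$, so the condition and the MSD bound become
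\begin{equation}
\mu_k<\frac{\lambda_{k,\min}}{\alpha+\lambda_{k,\max}^2},\qquad
r=\sigma_v^2\max_k\frac{\mu_k}{\lambda_{k,\min}}.
\end{equation}
Neither involves the probabilities $\{q_k\}$. In contrast, $b\,\nu_o$ grows without bound when one $q_k$ tends to zero and the others stay fixed. A rarely active agent therefore affects the rate in \eqref{eqn:bound}, but not the steady-state level.

\subsubsection{The Beta Model}
Let $\bm\mu_k(i)/\mu_k$ have the Beta distribution with shape parameters $\xi_k,\zeta_k>0$. Then $s_k/\bar\mu_k=\mu_k(\xi_k+1)/(\xi_k+\zeta_k+1)$, and the two Bernoulli formulas hold with this value in place of $\mu_k$.

\subsection{Condition for Fourth- and Higher-Order Stability}
To pass to higher moments, we only need to change the two definitions in \eqref{eqn:epsilon}.

\begin{theorem}[Stability of $p$-th order moments]
\label{thm:p}
Let $p\ge2$ be real. In addition to Assumptions \ref{asm:cost}--\ref{asm:model}, suppose that the initial iterates have finite $p$-th moments, that $\bar\mu_k^{(p)}\defeq\E[\bm\mu_k(i)^p]$ is finite and does not depend on $i$, and that
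\begin{equation}
\label{eqn:noisep}
\E[\|\bm v_{k,i}\|^p\,|\,\F_{i-1}]\le\left(\alpha\|\wt{\bm w}_{k,i-1}\|^2+\sigma_v^2\right)^{p/2}.
\end{equation}
Replace \eqref{eqn:epsilon} by
\begin{equation}
\label{eqn:epsilonp}
\boxed{\ \epsilon^2(i)\defeq\max_k\left(\E\|\wt{\bm w}_{k,i}\|^p\right)^{2/p},\qquad
s_k\defeq(p-1)\big(\bar\mu_k^{(p)}\big)^{2/p}\ }
\end{equation}
and define $\beta_k,\beta,\theta,r$ from these $s_k$ by \eqref{eqn:betak}--\eqref{eqn:constants}. Then all assertions of Theorem \ref{thm:ms} hold.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:p}.
\end{IEEEproof}

The fourth-order result \cite[Thm.~2]{Zhao15} assumes
\begin{equation}
\label{eqn:fourth}
\E[\|\bm v_{k,i}\|^4\,|\,\F_{i-1}]\le\alpha^2\|\wt{\bm w}_{k,i-1}\|^4+\sigma_v^4,\qquad
\frac{\sqrt{\bar\mu_k^{(4)}}}{\bar\mu_k}<\frac{\lambda_{k,\min}}{3\lambda_{k,\max}^2+4\alpha}.
\end{equation}
For $p=4$ we have $s_k=3(\bar\mu_k^{(4)})^{1/2}$. The first inequality in \eqref{eqn:fourth} then implies \eqref{eqn:noisep}, and the second implies \eqref{eqn:condition}. With $\nu\defeq\max_k(\bar\mu_k^{(4)})^{1/2}/\bar\mu_k$, Theorem \ref{thm:p} gives
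\begin{equation}
\limsup_{i\to\infty}\E\|\wt{\bm w}_{k,i}\|^4\le r^2\le\left(\frac{3\sigma_v^2}{\min_k\lambda_{k,\min}}\right)^2\nu^2.
\end{equation}
This is the bound of \cite[Thm.~2]{Zhao15} divided by $(\kappa+1)^2$.

\section{Conclusion}
We proved the mean-square stability theorem for asynchronous diffusion in three steps. Adaptation changes the MSD of each agent by at most an affine map, combination cannot increase the worst MSD, and the affine maps are contractions with a common invariant interval. The resulting bound holds at every iteration, and its steady-state level does not involve the spread of the mean step-sizes. The same steps cover all moments of order $p\ge2$.

\appendices

\section{Proof of Theorem \ref{thm:ms}}
\label{app:ms}
\emph{Step 1 (adaptation).} Fix $k$ and $i$, and abbreviate
$\bm e=\wt{\bm w}_{k,i-1}$, $\bm g=g_k(\bm w_{k,i-1})$, $\bm v=\bm v_{k,i}$, and $\bm\mu=\bm\mu_k(i)$.
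By induction on $i$ we may assume $\epsilon^2(i-1)<\infty$, so $\bm e$, $\bm g$, and $\bm v$ are square-integrable. Squaring $\wt{\bm\psi}_{k,i}=\bm e+\bm\mu(\bm g+\bm v)$ gives
\begin{align}
\E\|\wt{\bm\psi}_{k,i}\|^2
&\stackrel{(a)}{=}\E\|\bm e\|^2+2\bar\mu_k\,\E\ip{\bm e}{\bm g}+s_k\left(\E\|\bm g\|^2+\E\|\bm v\|^2\right)\nn\\
&\stackrel{(b)}{\le}\beta_k\,\E\|\bm e\|^2+s_k\sigma_v^2.
\label{eqn:square}
\end{align}
Here (a) holds because $\bm\mu$ is independent of $(\bm e,\bm g,\bm v)$ and $\bm v$ has zero mean given $(\bm e,\bm g)$, and (b) substitutes \eqref{eqn:gradient} and \eqref{eqn:noise}. Since $s_k\ge\bar\mu_k^2$, we also have $\beta_k\ge(1-\bar\mu_k\lambda_{k,\min})^2\ge0$.

\emph{Step 2 (combination).} By Jensen's inequality and the independence of $\bm A_i$ from each $\wt{\bm\psi}_{\ell,i}$,
\begin{equation}
\label{eqn:jensen}
\E\|\wt{\bm w}_{k,i}\|^2\le\sum_{\ell=1}^N\E[\bm a_{\ell k}(i)]\;\E\|\wt{\bm\psi}_{\ell,i}\|^2\le\max_\ell\E\|\wt{\bm\psi}_{\ell,i}\|^2.
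\end{equation}
Together with Step 1, this proves \eqref{eqn:key}, and hence \eqref{eqn:recursion}.

\emph{Step 3 (induction).} Condition \eqref{eqn:condition} says that $\beta_k<1-\bar\mu_k\lambda_{k,\min}$. Therefore $0\le\beta<1$, and $s_k\sigma_v^2\le\bar\mu_k\lambda_{k,\min}\,r\le(1-\beta_k)r$. If $\epsilon^2(i-1)\le r+d$ with $d\ge0$, then \eqref{eqn:key} gives
\begin{equation}
\epsilon^2(i)\le\max_k\left\{\beta_k(r+d)+(1-\beta_k)r\right\}=r+\beta d.
\end{equation}
Starting from $d=\epsilon^2(-1)$ proves \eqref{eqn:bound}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:p}}
\label{app:p}
Write $Q(\bm x)\defeq(\E\|\bm x\|^p)^{2/p}$. The next inequality takes the place of expanding the square. It is known (see \cite{Pinelis94,Rio09} and, for this vector form, \cite[Lemma~2]{Li25}), and we include its proof for completeness.

\begin{lemma}[Expanding a square in $L^p$]
\label{lem:smooth}
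Let $p\ge2$, and let $\bm x,\bm y$ be random vectors with finite $p$-th moments. If $\E[\|\bm x\|^{p-2}\ip{\bm x}{\bm y}]\le-c\,\E\|\bm x\|^p$ for a real constant $c$, then
\begin{equation}
\label{eqn:smooth}
Q(\bm x+\bm y)\le(1-2c)\,Q(\bm x)+(p-1)\,Q(\bm y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f(t)\defeq\E\|\bm x+t\bm y\|^p$ and $\phi\defeq f^{2/p}$ on $[0,1]$. The function $\|z\|^p$ is twice continuously differentiable, with gradient $p\|z\|^{p-2}z$ and with Hessian of norm $p(p-1)\|z\|^{p-2}$. We may differentiate $f$ twice under the expectation, since the derivatives are dominated by $p^2(\|\bm x\|+\|\bm y\|)^p$. The hypothesis gives $f'(0)\le-pc\,f(0)$, and H\"older's inequality gives
\begin{equation}
f''(t)\le p(p-1)\,\E\left[\|\bm x+t\bm y\|^{p-2}\|\bm y\|^2\right]\le p(p-1)\,f(t)^{1-2/p}\,Q(\bm y).
\end{equation}
Suppose that $f>0$ on $[0,1]$. Then $\phi'(0)\le-2c\,\phi(0)$ and, because $u\mapsto u^{2/p}$ is concave,
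\begin{equation}
\phi''\le\tfrac2p\,f^{2/p-1}f''\le2(p-1)\,Q(\bm y).
\end{equation}
Taylor's formula for $\phi(1)$ now yields \eqref{eqn:smooth}.

If $f$ vanishes somewhere, then almost surely either $\bm x=0$, and the claim is trivial, or $\bm y=a\bm x$ for a real constant $a$, with $Q(\bm x)>0$. In the latter case the hypothesis gives $a\le-c$, and $Q(\bm x+\bm y)=(1+2a)Q(\bm x)+Q(\bm y)$ implies \eqref{eqn:smooth}.
\end{IEEEproof}

We keep the abbreviations of Appendix \ref{app:ms}, and may again assume by induction that $\epsilon^2(i-1)<\infty$. From \eqref{eqn:gradient}, and from \eqref{eqn:noisep} with the triangle inequality in $L^{p/2}$,
\begin{equation}
\label{eqn:Qbounds}
Q(\bm g)\le\lambda_{k,\max}^2\,Q(\bm e),\qquad Q(\bm v)\le\alpha\,Q(\bm e)+\sigma_v^2.
\end{equation}
By independence, $(p-1)Q(\bm\mu\bm g)=s_kQ(\bm g)$ and $(p-1)Q(\bm\mu\bm v)=s_kQ(\bm v)$. Hence
\begin{align}
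Q(\wt{\bm\psi}_{k,i})
&\stackrel{(a)}{\le}Q(\bm e+\bm\mu\bm g)+s_k\,Q(\bm v)\nn\\
&\stackrel{(b)}{\le}(1-2\bar\mu_k\lambda_{k,\min})\,Q(\bm e)+s_k\left[Q(\bm g)+Q(\bm v)\right]\nn\\
&\stackrel{(c)}{\le}\beta_k\,Q(\bm e)+s_k\sigma_v^2.
\end{align}
Step (a) is Lemma \ref{lem:smooth} with $\bm x=\bm e+\bm\mu\bm g$, $\bm y=\bm\mu\bm v$, and $c=0$, which applies because $\E[\bm v\,|\,\F_{i-1},\bm\mu]=0$. Step (b) is Lemma \ref{lem:smooth} with $\bm x=\bm e$, $\bm y=\bm\mu\bm g$, and $c=\bar\mu_k\lambda_{k,\min}$, which applies by \eqref{eqn:gradient} and the independence of $\bm\mu$. Step (c) substitutes \eqref{eqn:Qbounds}.

This is the analogue of \eqref{eqn:square}, and $\beta_k\ge0$ because $s_k\ge\bar\mu_k^2$ still holds. Since $\|\cdot\|^p$ is convex, \eqref{eqn:jensen} holds with exponent $p$ in place of $2$. Raising it to the power $2/p$ gives $Q(\wt{\bm w}_{k,i})\le\max_\ell Q(\wt{\bm\psi}_{\ell,i})$. Thus \eqref{eqn:key} and \eqref{eqn:recursion} hold with the definitions \eqref{eqn:epsilonp}, and Step 3 of Appendix \ref{app:ms} applies unchanged. \hfill\IEEEQED

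\end{document}
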